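\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\step}{step}
\DeclareMathOperator{\bump}{bump}
\DeclareMathOperator{\guard}{guard}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\tr}{tr}

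\title{Efficient Universality of Equivariant Message Passing\\
and an Exponential Separation from Cluster Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that equivariant message passing is efficiently universal.
If a neural network or arithmetic circuit without any built-in symmetry approximates an invariant atomic energy, then so does a bilinear-readout equivariant message-passing network (BREMP) that is only polynomially larger.
The approximation includes forces and derivatives of any prescribed order, and it holds at symmetric and collinear environments.
The angular degree is independent of the target and of the accuracy.
In the proof, Clebsch--Gordan products turn the moments of an environment into nearly commuting matrices whose eigenvalues encode the individual atoms.
Linear cluster expansions are not efficient in this sense.
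For H\"uckel-type tight-binding models at inverse temperature $\beta$, accuracy $\delta$ per atom is attained by a BREMP of size polynomial in $\Lambda=\beta\log(1/\delta)$, with an affine readout and a number of layers of the optimal order $\Lambda$.
Every downward closed cluster expansion of the same accuracy has $2^{c\Lambda}$ terms or more, whatever its one-particle basis.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A machine-learned interatomic potential represents the energy of an atom as a function of tens or hundreds of neighbors, invariant under rotations and permutations.
Three kinds of models are in use.
Cluster expansions are linear combinations of products of one-particle sums~\cite{shapeev,drautz,dusson}.
Equivariant networks exchange features that transform under the rotation group and couple them by Clebsch--Gordan products~\cite{tfn,nequip,mace}.
Unconstrained networks act on Cartesian coordinates and learn the rotational symmetry from data~\cite{bigi}.
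Each kind contains universal families.
To compare them, one has to know how large a model must be for a given accuracy in energies and forces.

For equivariant networks the existing theory is mostly qualitative.
Dym and Maron~\cite{dymmaron} prove universality on fully connected point clouds.
Recent work in that setting gives a complete message-passing architecture~\cite{dadm} and bounds the degree of separating invariants~\cite{hdpd}.
On cutoff graphs, Ming and Wang prove universality for invariant three-body networks~\cite{hgnn} and for the BREMP~\cite{mw}, which consists of linear equivariant convolutions followed by a bilinear readout.
Their readout comes from the Stone--Weierstrass theorem.
Its size is not estimated, its angular degree may depend on the accuracy, and derivatives are not controlled.
Rates and forces are left as open problems in~\cite{mw}.

The known rates concern smoothness classes or body order.
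Siegel et al.~\cite{siegel} treat H\"older functions for Deep Sets, transformers, and frame averaging.
Their bounds are exponential in the number of points, as they must be for that class.
They ask for rates for models such as MACE, and for provable gaps between equivariant methods.
Bachmayr et al.~\cite{bdot} estimate the cost of symmetric polynomial approximation.
Thomas, Chen, and Ortner~\cite{tco} show that tight-binding energies converge exponentially in the body order.
Bochkarev, Lysogorskiy, and Drautz~\cite{grace} give physical arguments and numerical evidence that message passing represents quantum-mechanical interactions more compactly than a local cluster expansion.

Universality alone does not imply efficiency, since symmetry constraints can have an exponential cost.
Deep Sets may need exponentially more features than models with pair interactions~\cite{zweig}, and symmetric arithmetic circuits admit exponential lower bounds~\cite{dawar}.
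In the other direction, networks for Weisfeiler--Leman invariant functions of Boolean graphs can be made permutation symmetric at a small additive cost~\cite{cost}.
Weighted frames~\cite{ecse,dls} symmetrize an arbitrary model of a point cloud, but they operate on the individual atoms.
The readout of an equivariant potential sees only sums over atoms, and it can only multiply them equivariantly.

We study three questions.
Can an equivariant network be much less efficient than an unconstrained one?
Can it approximate forces and Hessians together with the energy?
Is message passing provably more compact than a cluster expansion on an energy that comes from quantum mechanics?
Theorems~\ref{thm:main} and~\ref{thm:sep} give the following answers, stated here informally.

\smallskip
\noindent\textbf{Main result.}
\emph{Suppose that $T$ layers reach all atoms within the physical range.
If any circuit of size $s$ approximates an invariant atomic energy together with its derivatives up to order $k$, then so does a $T$-layer BREMP of size $s\sP$.
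The factor $\sP$ is polynomial in $T$, in the number of atoms in the receptive field, and in the depth of the circuit.
It is polylogarithmic in the accuracy, in the minimal interatomic distance, and in the magnitudes occurring in the circuit.
Moreover, tight-binding energies have BREMPs that are exponentially smaller than every downward closed cluster expansion of the same accuracy.}
\smallskip

The first statement holds for each target separately.
Any structure that an unconstrained model exploits to avoid the curse of dimensionality is therefore also available to the BREMP.

Several ingredients are classical.
Moments are translated as in the fast multipole method~\cite{fmm}.
Recovering points as eigenvalues of multiplication matrices is the principle of matrix pencil methods~\cite{hua,stetter}.
Averaging over weighted frames and sorting directions follows~\cite{ecse,dls}.
Rank arguments for shallow models appear in~\cite{nw,css}, and our hard configurations rest on the H\"uckel and M\"obius rules for ring molecules~\cite{heilbronner}.
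The new steps are to run an arbitrary computation on the eigenvalues without leaving the equivariant feature space, to control its derivatives as atoms enter the receptive field or become collinear, and to embed a Hadamard matrix in a tight-binding energy.

The models are defined in \S\ref{sec:setting}.
We construct the message-passing layers in \S\ref{sec:moments} and study the readout in \S\ref{sec:readout}.
Efficient universality is proved in \S\ref{sec:uat} and the separation in \S\ref{sec:sep}.
Limitations and open problems are collected in \S\ref{sec:discussion}.
Appendix~\ref{app:circuits} proves two elementary lemmas on circuits.

\section{Setting and network architectures}
\label{sec:setting}

\subsection{Atomic environments and target functions}

A configuration $X$ is a finite set of atoms with distinct positions $\mathbf r_a\in\RR^3$ and types $z_a\in\{1,\ldots,Z\}$.
Given a center $j$, we write $x_a=\mathbf r_a-\mathbf r_j$.
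The one-hot code of type $z$ is $e_z\in\RR^Z$.
The unit of length is the layer cutoff.

We fix $Z$, an order of differentiation $k\ge0$, a margin $0<\tau\le1$, and radii $0<r_1<r_2<r_3<1$, and we set $p=2k+2$.
Until \S\ref{sec:sep}, constants $C$ and polynomials denoted by $\poly$ depend only on these data.

\begin{definition}[Admissible class]
\label{def:admissible}
Let $T\ge1$ and $M\ge2$ be integers, and let $0<r_0\le1/2$ and $0<R_c\le T$.
A pair $(X,j)$ is \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item All interatomic distances are at least $r_0$.
\item At most $M$ atoms, including $j$, satisfy $|x_a|\le T$.
\item Every atom with $|x_a|\le R_c+\tau$ is joined to $j$ by a path of at most $T$ steps, each of length at most $r_1$.
\end{enumerate}
An \emph{admissible class} $\calA$ is a set of admissible pairs that is closed under rotations.
\end{definition}

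The third condition is the coverage condition of~\cite{mw}, with margins in both radii.
We make no assumption on genericity or shell multiplicity.

A \emph{target} is a function $\eps(X,j)$ that depends only on $z_j$ and on the set of pairs $(x_a,z_a)$ with $|x_a|<R_c$, is invariant under $SO(3)$, and is of class $C^k$ in the displacements of all atoms.
In particular, it is $C^k$ when an atom crosses the physical cutoff $R_c$.

A \emph{line} through $(X,j)$ is a motion $x_a(t)=x_a+t\dot x_a$ with $|\dot x_a|\le1$ and $\dot x_j=0$.
The \emph{jet} of a function of $t$ consists of its derivatives of orders $0,\ldots,k$ at $t=0$.
A bound on a jet is a bound on each of them.
Errors are measured by
\begin{equation}\label{eq:norm}
  \|F\|_{X,j}=\sup_{\text{lines}}\ \max_{0\le i\le k}\Bigl|\frac{d^i}{dt^i}F(x(t))\Big|_{t=0}\Bigr| .
\end{equation}
By polarization, all mixed derivatives of order at most $k$ in such directions are bounded by $C\|F\|_{X,j}$.
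If $k\ge1$ and all centers of $X$ are admissible, an error $\delta$ at every center gives an error of at most $M\delta$ in every force, independently of the total number of atoms.

\subsection{The BREMP}

We recall the architecture from~\cite{mw}.
Let $V_l$ be the real irreducible representation of $SO(3)$ of degree $l$, let $Y^{(l)}:S^2\to V_l$ be the spherical harmonics, and let $(u\otimes v)^{(l)}$ be the Clebsch--Gordan coupling.
A feature space is a finite sum of copies of the $V_l$, called channels.
An \emph{equivariant convolution} of features $h_a$ has components
\begin{equation}\label{eq:conv}
  \mathrm{Conv}(h)^{(l_o)}_{j,c_o}
  =\sum_{l_i,l_f,c_i}\ \sum_{a\ne j}R^{(l_o,l_f,l_i)}_{c_oc_i}(|x_a|)\,
   \bigl(Y^{(l_f)}(x_a/|x_a|)\otimes h^{(l_i)}_{a,c_i}\bigr)^{(l_o)},
\end{equation}
with continuous radial functions that vanish for $r\ge1$.
A \emph{bilinear block} is a map $y\mapsto L_3y+L_4\,\mathcal U(L_1y,L_2y)$ on a feature space.
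Here the $L_i$ are equivariant affine maps, and each channel of $\mathcal U$ is a linear combination of couplings between the channels of its two arguments.

\begin{definition}[BREMP]
A $T$-layer BREMP starts from scalar features that depend on the atom type and applies $T$ updates $h_j\mapsto h_j+L\,\mathrm{Conv}(h)_j$, each with its own convolution and equivariant affine map $L$.
Its \emph{readout} applies an equivariant affine map, a sequence of bilinear blocks, and an invariant affine functional to the final feature of $j$.
The result is the atomic energy $\eps_\theta(X,j)$.
\end{definition}

Each of our radial functions is a polynomial times a fixed continuous \emph{envelope} with compact support in $[0,1)$.
Such functions are allowed in~\cite{mw} for every choice of the cutoff function used there.
Until \S\ref{sec:sep}, the envelopes are
\[
  \chi_2(r)=(r_2^2-r^2)_+^p,\qquad \chi_3(r)=(r_3^2-r^2)_+^p .
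\]
The \emph{size} of a BREMP is its number of nonzero parameters, including the coefficients of the radial polynomials.
Its \emph{angular degree} is the largest $l$ in its filters, features, and readout.
The next lemma allows us to work without coordinates.

\begin{lemma}
\label{lem:realize}
\textup{(a)} Let $E,E'$ be representations, and let $K:\RR^3\to\mathrm{Hom}(E,E')$ be an equivariant polynomial map of degree at most $n$.
For every envelope $\chi$, the map $h\mapsto\sum_{a\ne j}\chi(|x_a|)K(x_a)h_a$ is a convolution with filter degrees at most $n$ and size $\poly(n,\dim E,\dim E')$.

\textup{(b)} Consider a computation with $s$ nodes and depth $D$ that starts from the final feature and ends in a scalar.
Suppose that its gates are equivariant affine or bilinear maps with at most two arguments, between representations of dimension at most $n$.
It is realized by a readout of size $sD\poly(n)$ that uses no degree higher than those in these representations.
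\end{lemma}

\begin{proof}
Each $V_l$ occurs at most once in $V_{l_1}\otimes V_{l_2}$.
After decomposition into channels, every equivariant bilinear map is therefore a linear combination of couplings, with at most one coefficient for each triple of channels.

For (a), expand $K(x)=\sum_{l+2q\le n}|x|^{l+2q}K_{l,q}\bigl(Y^{(l)}(x/|x|)\bigr)$ with $K_{l,q}$ linear.
The expansion is unique, so each map $(y,h)\mapsto K_{l,q}(y)h$ is equivariant and bilinear.
This gives the form \eqref{eq:conv}.
For (b), reserve separate channels for every node.
One block evaluates all nodes of a given depth, with $\mathcal U$ supplying the bilinear gates and $L_3$ supplying the affine gates and retaining the earlier nodes.
\end{proof}

\subsection{Unconstrained circuits}

We compare the BREMP with the following class of models.

\begin{definition}[Circuit]
A \emph{circuit} is an acyclic computation with real inputs and one real output.
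Each further node equals $\alpha y+\alpha'y'+\alpha''$, $yy'$, or $\sigma(y)$, where $y,y'$ are earlier nodes and the \emph{activation} $\sigma(y)$ is one of
\[
  y_+^p,\qquad \tanh y,\qquad y^{-1/2}\quad(y>0).
\]
The \emph{size} is the number of nodes, and the \emph{depth} is the length of the longest path.
A circuit without activations is \emph{polynomial}.
For $b\ge1$, a circuit is \emph{$b$-bounded} at an input if all nodes are defined there and all nodes and coefficients have modulus at most $2^b$.
\end{definition}

Circuits can divide, and they include networks with $\tanh$, sigmoid, or SiLU activations, multiplicative gates, and layer normalization.
Remark~\ref{rem:relu} treats ReLU networks.

A circuit receives the environment as an ordered tuple of coordinates.
To form a \emph{list} of $(X,j)$, choose a radius $r\in(R_c,R_c+\tau)$ and order the atoms $a\ne j$ with $|x_a|<r$ in any way.
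Write their data $(x_a,e_{z_a})$ into the first of $M$ slots, fill the remaining slots with zeros, and append $e_{z_j}$.
Near $X$, the target is a function of the listed displacements.
A circuit $Q$ is \emph{$\delta$-accurate} on $\calA$ if $\|Q-\eps\|_{X,j}\le\delta$ for every $(X,j)\in\calA$ and every list of $(X,j)$.
It is $b$-bounded on $\calA$ if it is $b$-bounded at all these lists.
The circuit itself need not have any symmetry.

Three circuits of constant size will be used repeatedly.
Let $\step$ be the integral of the normalized B-spline with knots $0,1/p,\ldots,1$.
It is a linear combination of the functions $(y-i/p)_+^p$, is nondecreasing and of class $C^{2k+1}$, and equals $0$ for $y\le0$ and $1$ for $y\ge1$.
For $\alpha>0$, set
\[
  \bump(y)=\step(2+2y)\step(2-2y),\qquad
  \guard_\alpha(y)=\alpha+(y-\alpha)\step(2y/\alpha-1).
\]
Then $\bump(y)=1$ for $|y|\le1/2$ and $\bump(y)=0$ for $|y|\ge1$.
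Also $\guard_\alpha(y)=y$ for $y\ge\alpha$, and $\guard_\alpha(y)\ge\max(y,\alpha/2)$ for all $y$.

The following two lemmas are proved in Appendix~\ref{app:circuits}.

\begin{lemma}[Stability]
\label{lem:stability}
Consider a computation of depth $D\ge1$ with nodes in finite-dimensional normed spaces and at most two arguments per gate, evaluated along input curves of class $C^k$.
Let $L\ge2$ bound the jets of the inputs, and the derivatives of orders $1,\ldots,k+1$ of each gate within distance $1/L$ of its arguments at $t=0$.
Perturb the jets of the inputs by at most $\eta$, and the gates by at most $\eta$ in $C^k$ on these neighborhoods.
If $\eta\le L^{-CD}$, then the jet of every node changes by at most $L^{CD}\eta$.
\end{lemma}

\begin{lemma}[Polynomial circuits]
\label{lem:polynomial}
\textup{(a)} Let $n\ge2$.
Each activation is approximated within $2^{-n}$ in $C^k$ by a polynomial circuit of size $\poly(n)$, on $[-2^n,2^n]$ or, for $y^{-1/2}$, on $[2^{-n},2^n]$.
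This circuit is $\poly(n)$-bounded on the interval.

\textup{(b)} Let a circuit of size $s$ and depth $D$ be $b$-bounded on a set $\Omega$, and let $0<\eta<1/2$.
For some $n=\poly(D,b,\log(1/\eta))$, there is a polynomial circuit of size at most $sn$ and depth at most $n$ that is $n$-bounded whenever all inputs have modulus at most $2^b$.
Along lines through points of $\Omega$ with coordinate velocities at most $1$, the jets of the two outputs differ by at most $\eta$.
\end{lemma}

We use three symbols for bounds whose values may change between occurrences:
\[
  \sA=\poly(TM/r_0),\qquad
  \Theta=2^{\poly(T,M,\log(1/r_0))},\qquad
  \sP=\poly\bigl(T,M,D,b,\log(1/r_0),\log(1/\delta)\bigr).
\]

\subsection{Cluster expansions}

It suffices to define these models for a single atom type.

\begin{definition}[Cluster expansion]
\label{def:ace}
Let $\phi_1,\phi_2,\ldots$ be arbitrary functions on $\RR^3$, and let $\calI$ be a finite set of multi-indices.
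A \emph{cluster expansion} is a real-valued total energy of the form
\begin{equation}\label{eq:ace}
  \widetilde E(X)=\sum_j\sum_{\alpha\in\calI}c_\alpha\prod_\mu A_{j,\mu}^{\alpha_\mu},
  \qquad A_{j,\mu}=\sum_{a\ne j}\phi_\mu(\mathbf r_a-\mathbf r_j).
\end{equation}
It has $|\calI|$ \emph{terms} and \emph{degree} $\nu=\max_{\alpha\in\calI}|\alpha|$.
Let $\calI^\downarrow=\{\gamma:\gamma\le\alpha\text{ for some }\alpha\in\calI\}$.
The expansion is \emph{downward closed} if $\calI=\calI^\downarrow$.
\end{definition}

The linear atomic cluster expansion~\cite{drautz,dusson} and moment tensor potentials~\cite{shapeev} have this form, with body order $\nu+1$.
Truncation by body order, total degree, or a hyperbolic cross gives a downward closed set.
In general $|\calI^\downarrow|\le2^\nu|\calI|$.
The functions $\phi_\mu$ may have any range and may be adapted to the target.

\section{Moments in the equivariant representation}
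\label{sec:moments}

The message-passing layers compute weighted polynomial moments of the receptive field.
Let
\[
  U_n=\bigoplus_{i=0}^n\mathrm{Sym}^i\RR^3,\qquad
  \psi_n(x)=(1,x,x^{\otimes2},\ldots,x^{\otimes n})\in U_n .
\]
The space $U_n$ is an orthogonal representation of dimension $\binom{n+3}{3}$ with degrees at most $n$.
The map $\psi_n$ is equivariant, and every polynomial of degree at most $n$ is a unique linear functional of $\psi_n$.

\begin{lemma}
\label{lem:transport}
Let $\chi$ be an envelope and $\alpha\in\RR$.
Let $A$ be the matrix with entries $A_{aa}=\alpha$ and $A_{ac}=\chi(|\mathbf r_c-\mathbf r_a|)$ for $a\ne c$.
There are $T$ layers of angular degree at most $n$ and size $\poly(T,n)$ such that
\[
  y^i_j=\sum_a(A^i)_{ja}\,\psi_n(x_a)\otimes e_{z_a},\qquad 0\le i\le T,
\]
are equivariant linear functions of the final feature of $j$.
\end{lemma}

\begin{proof}
The binomial theorem gives $\psi_n(x+x')=S(x)\psi_n(x')$, where $S$ is a polynomial map of degree at most $n$ into $\End(U_n)$.
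It is equivariant because the vectors $\psi_n(x')$ span $U_n$.
The value $y^0_j=\psi_n(0)\otimes e_{z_j}$ is a linear function of the one-hot embedding, and
\[
  y^{i+1}_j=\alpha y^i_j+\sum_{c\ne j}\chi(|x_c|)\bigl(S(x_c)\otimes\Id\bigr)y^i_c .
\]
If $y^i$ is an equivariant linear function of the features after $i$ layers, then the sum is a convolution of these features by Lemma~\ref{lem:realize}(a).
Layer $i+1$ writes it into new channels, which completes the induction.
\end{proof}

We next choose a degree at which the vectors $\psi_n(x_a)$ are quantitatively independent.
For odd $n$, define
\begin{equation}\label{eq:kernel}
  q_n(x)=\frac{\sin n\vartheta}{n\sin\vartheta},\qquad \sin\vartheta=\frac{|x|}{2T}.
\end{equation}
This is a rotation-invariant polynomial in $x$ of degree $n-1$.
It satisfies $q_n(0)=1$ and $|q_n(x)|\le\min\bigl(1,2T/(n|x|)\bigr)$ for $|x|\le2T$.

\begin{lemma}
\label{lem:gram}
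There is an integer $1\le d\le\min(M,CT/r_0)$ with the following property.
For every admissible pair, the Gram matrix $G$ of the vectors $\psi_d(x_a)$ with $|x_a|\le T$ satisfies $\Theta^{-1}\le G\le\Theta$.
\end{lemma}

\begin{proof}
We give two constructions of polynomials $\ell_c$ such that the matrix $(\ell_c(x_a))$ is within $1/2$ of the identity in operator norm.
The first is
\[
  \ell_c(x)=\prod_{a\ne c}\frac{(x-x_a)\cdot(x_c-x_a)}{|x_c-x_a|^2},
\]
of degree at most $M-1$.
The second is $\ell_c(x)=q_n(x-x_c)^4$.
Packing of balls gives $\sum_{a\ne c}|x_a-x_c|^{-4}\le Cr_0^{-4}$.
For a suitable odd $3\le n\le CT/r_0$, the off-diagonal row sums of the symmetric matrix $(\ell_c(x_a))$ are therefore at most $1/2$.

Let $d=\min(M-1,4n-4)$ and use the corresponding construction.
The polynomials are bounded by $\Theta$ on the unit ball and have degree less than $M$, so their coefficients are bounded by $\Theta$.
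Let $\Psi$ have columns $\psi_d(x_a)$, and let the columns of $\Xi$ be the coefficient vectors.
Then $\|\Psi^\top\Xi-\Id\|\le1/2$, so the smallest singular value of $\Psi$ is at least $1/(2\|\Xi\|)$.
This proves the lower bound on $G=\Psi^\top\Psi$.
The upper bound follows from $|x_a|\le T$.
\end{proof}

Fix this $d$, and write $U=U_d$, $m=\dim U$, and $\psi_a=\psi_d(x_a)$.
Let $v_a$ and $w_a$ be the $(j,a)$ entries of the $T$th power of $A$ for $\alpha=1$ and the envelopes $\chi_2$ and $\chi_3$, respectively.
Then $0\le v_a\le w_a\le M^T$.
Set $u_a=v_a/w_a$ if $v_a>0$, and $u_a=0$ otherwise.
The coverage condition gives
\begin{equation}\label{eq:ustar}
  u_a\ge u_\ast:=\bigl(\chi_2(r_1)/M\bigr)^T\qquad\text{whenever }|x_a|\le R_c+\tau .
\end{equation}
We apply Lemma~\ref{lem:transport} with $n=2d+1$ to both envelopes, in parallel channels.
The final feature then determines, linearly and equivariantly, the code $e_{z_j}$ and the moments
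\begin{equation}\label{eq:moments}
  \Sigma=\sum_aw_a\,\psi_a\psi_a^\top,\qquad
  \Sigma_f=\sum_av_af_a\,\psi_a\psi_a^\top .
\end{equation}
Here $f_a$ is $1$, a component of $x_a$, or a component of $e_{z_a}$.
Rotations act on these matrices by conjugation, and they also rotate the three components of $x_a$.
These layers are used throughout \S\ref{sec:readout} and \S\ref{sec:uat}.

\section{The bilinear readout}
\label{sec:readout}

An equivariant map cannot in general select one atom from a symmetric environment.
We show that the readout can nevertheless compute with all atoms at once.

\subsection{Multiplication matrices}

If $\Sigma$ could be inverted on its range, then $\Sigma_f\Sigma^{-1}$ would have eigenvectors $\psi_a$ and eigenvalues $u_af_a$.
This inverse is unbounded when an atom enters the receptive field.
We therefore regularize it.
The two envelopes ensure that every atom contributing to $\Sigma_f$ has a weight in $\Sigma$ that is bounded below.

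\begin{lemma}
\label{lem:matrices}
Let $0<\eta\le\Theta^{-1}$.
Using $C\log(\Theta/\eta)$ equivariant affine and bilinear operations, one can compute matrices $\mathbf m_f\in\End(U)$ from \eqref{eq:moments} with the following property.
For every line through an admissible pair, there is a set $I$ of at most $m$ atoms that contains all atoms with $v_a(t)>0$ for small $t$.
For each small $t$, in a basis of $U$ common to all $f$,
\begin{equation}\label{eq:block}
  \mathbf m_f=\bigl(\diag(u_af_a)_{a\in I}\,B(t)\bigr)\oplus0 .
\end{equation}
The jet of $B-\Id$ is at most $\Theta\eta^{1/2}$, and the jets of the $u_a$ are at most $\Theta$.
\end{lemma}

\begin{proof}
Let $J$ be the set of atoms with $|x_a|\le T$ at $t=0$.
Let $I\subseteq J$ consist of those joined to $j$ at $t=0$ by at most $T$ steps of length at most $r_2$.
For small $t$, the weights $w_a$ vanish outside $J$ and the weights $v_a$ vanish outside $I$.
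The jets of all weights are at most $\Theta$, and $w_a(0)\ge\chi_3(r_2)^T$ for $a\in I$.
Hence $1/w_a$ and $u_a$ have jets at most $\Theta$ for $a\in I$.

\emph{Derivatives of the weights.}
Each $w_a$ is a sum of at most $M^T$ products of envelopes along paths.
If a product vanishes at $t=0$, then its jet vanishes, because $p>k$.
Otherwise it equals $\omega(t)^p$ near $t=0$, where $\omega$ is positive and has jet at most $\Theta$.
Its $i$th derivative is then at most $\Theta\omega^{p-i}\le\Theta w_a^{1-i/p}$.
Thus, at $t=0$,
\begin{equation}\label{eq:weights}
  |w_a^{(i)}|\le\Theta w_a^{1-i/p}\le\Theta\eta^{-i/p}(w_a+\eta),\qquad 1\le i\le k .
\end{equation}

\emph{The regularized inverse.}
Let $\Psi$ have columns $\psi_a$, $a\in J$, and set
\[
  W=\diag(w_a),\qquad G=\Psi^\top\Psi,\qquad E=\eta G^{-1},\qquad K=W+E .
\]
Since $\Sigma=\Psi W\Psi^\top$, we have $(\Sigma+\eta)\Psi=\Psi KG$.
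It follows that
\begin{equation}\label{eq:resolvent}
  \Psi^\top(\Sigma+\eta)^{-1}\Psi=K^{-1},\qquad
  WK^{-1}W=W-E+EK^{-1}E .
\end{equation}
By Lemma~\ref{lem:gram}, the jet of $E$ is at most $\Theta\eta$, and $K\ge(W+\eta)/\Theta$ at $t=0$.
Together with \eqref{eq:weights}, this gives
\[
  \|K^{-1}\|\le\Theta/\eta,\qquad \|K^{-1/2}K^{(i)}K^{-1/2}\|\le\Theta\eta^{-i/p}.
\]
The $i$th derivative of $K^{-1}$ is a fixed linear combination of products $K^{-1}K^{(i_1)}K^{-1}\cdots K^{(i_l)}K^{-1}$ with $i_1+\cdots+i_l=i$.
Its norm is therefore at most $\Theta\eta^{-1-i/p}$.
By \eqref{eq:resolvent}, the jet of $WK^{-1}W-W$ is at most $\Theta\eta^{1-k/p}\le\Theta\eta^{1/2}$.
Restrict to the rows and columns in $I$, and multiply on the right by $W_I^{-1}$.
This shows that the jet of $W_I\Psi_I^\top(\Sigma+\eta)^{-1}\Psi_I-\Id$ is at most $\Theta\eta^{1/2}$.

\emph{Inversion by products.}
Choose $\alpha=1/\Theta$ such that $\alpha(\Sigma+\eta)\le\Id$ for all admissible pairs.
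Set $N=\Id-\alpha(\Sigma+\eta)$ and
\[
  R_n=\alpha\prod_{i=0}^{n-1}\bigl(\Id+N^{2^i}\bigr)=\bigl(\Id-N^{2^n}\bigr)(\Sigma+\eta)^{-1}.
\]
Since $0\le N\le1-\alpha\eta$, the jet of $R_n-(\Sigma+\eta)^{-1}$ is at most $(2^n\Theta/\eta)^{k+1}(1-\alpha\eta)^{2^n-k}$.
This is at most $\eta$ for some $n\le C\log(\Theta/\eta)$.
Define $\mathbf m_f=\Sigma_fR_n$.
Repeated squaring computes these matrices with $Cn$ operations, all of which commute with conjugation.

\emph{The basis.}
Set $Y=W_I\Psi_I^\top R_n$ and $B=Y\Psi_I$.
The preceding estimates bound the jet of $B-\Id$ by $\Theta\eta^{1/2}$.
In particular, $B$ is invertible once $\eta\le\Theta^{-1}$ for a large enough $\Theta$.
Hence $U=\operatorname{ran}\Psi_I\oplus\ker Y$.
Since $\mathbf m_f=\Psi_I\diag(u_af_a)\,Y$, the columns of $\Psi_I$ together with any basis of $\ker Y$ give \eqref{eq:block}.
\end{proof}

\subsection{Indexed circuits}

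Products of diagonal matrices multiply their entries, and traces sum them.
Tensor products extend these operations to arrays indexed by several atoms.

\begin{definition}[Indexed circuit]
The \emph{labels} of $(X,j)$ are the atoms with $u_a>0$, supplemented to a total of $m$ by empty labels with $u_a=0$.
The nodes of an \emph{indexed circuit} are arrays indexed by five labels, with entries in $\RR$ or $\RR^3$.
The inputs are the components of $e_{z_j}$ and, with $a$ in any of the five positions, the arrays $u_a$ and $u_ax_a$ and the components of $u_ae_{z_a}$.
The gates are the following.
\begin{enumerate}
\item The gates of a circuit, applied entrywise to scalar arrays.
\item Entrywise sums of vectors, products of a scalar and a vector, inner products, and cross products.
\item Summation over one index, the result being constant in that index.
\end{enumerate}
The output is the mean of the entries of one scalar node.
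Size, depth, and boundedness are defined as for circuits, with every entry subject to the bound.
\end{definition}

The output does not depend on the order of the labels.
It is also unchanged if an atom with $u_a=0$ is used in place of an empty label.

\begin{proposition}[Simulation of indexed circuits]
\label{prop:indexed}
Let an indexed circuit of size $s$ and depth $D$ be $b$-bounded on $\calA$, with output $O$.
For every $0<\delta<1/2$, there is a $T$-layer BREMP of size at most $s\sP$ and angular degree at most $10d+1$ such that $\|\eps_\theta-O\|_{X,j}\le\delta$ on $\calA$.
\end{proposition}

\begin{proof}
Along a line, we use the atoms of the set $I$ in Lemma~\ref{lem:matrices} as the nonempty labels.
The jets of the inputs are at most $\Theta$.
Replace each activation by the polynomial circuit of Lemma~\ref{lem:polynomial}(a) with $n=\sP$.
By Lemma~\ref{lem:stability}, applied with the maximum norm on arrays, this changes the jet of the output by at most $\delta/2$.
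The new indexed circuit has only affine and bilinear gates, has size $s\sP$ and depth $\sP$, and is $\sP$-bounded on $\calA$.

We interpret this circuit in the algebra $\mathfrak M=\End(U)^{\otimes5}$.
Scalar nodes take values in $\mathfrak M$ and vector nodes in $\mathfrak M\otimes\RR^3$.
Constants and the components of $e_{z_j}$ become multiples of the identity.
The input $u_af_a$ in position $i$ becomes $\mathbf m_f$ in the $i$th tensor factor, with identities in the other factors.
Every product of entries becomes a product in $\mathfrak M$, taken in a fixed order.
Summation over index $i$ becomes the map $y\mapsto(\tr y)\Id$ in the $i$th factor, and the final mean becomes the normalized trace.

Rotations act on $\mathfrak M$ by conjugation, so all these maps are equivariant.
The representations have dimension at most $3m^{10}$ and degree at most $10d+1$.
By Lemmas~\ref{lem:realize}(b) and~\ref{lem:matrices}, the computation is a readout, of size $s\sP$ provided that $\log(1/\eta)\le\sP$.

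The gates also commute with conjugation by $g^{\otimes5}$ for every $g\in GL(U)$, and the trace is invariant under it.
For each small $t$ we may therefore evaluate the output in the basis of \eqref{eq:block}.
No estimate on this basis is required.
If $B$ is replaced by $\Id$, all nodes become diagonal, and their diagonals are the arrays of the indexed circuit.
This replacement changes the jets of the inputs by at most $\Theta\eta^{1/2}$.
By Lemma~\ref{lem:stability}, now applied with the operator norm, it changes the jet of the output by at most $2^{\sP}\eta^{1/2}$.
The exponent does not depend on $\eta$.
We can thus make this error at most $\delta/2$ with $\log(1/\eta)\le\sP$.
\end{proof}

\section{Efficient universal approximation by the BREMP}
\label{sec:uat}

It remains to convert an unconstrained circuit into an indexed circuit.
We first remove its dependence on the coordinate frame and then its dependence on the order of the atoms.
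In the next two propositions, $Q$ is a circuit of size $s$ and depth $D$ that is $b$-bounded and $\delta$-accurate on $\calA$, with $0<\delta<1/2$.

\subsection{Rotations}

A frame built from the atoms has unbounded derivatives near collinear environments.
We avoid a loss of accuracy by first averaging over $k+1$ rotations about the axis.
This makes the Taylor polynomial in the transverse coordinates exactly invariant, and the frame is applied only to the remainder.

\begin{proposition}
\label{prop:rotation}
There is a polynomial circuit $\widetilde Q$ of size $s\sP$ and depth $\sP$ whose inputs are the type codes of a list and the inner and triple products of its vectors.
It is $\sP$-bounded whenever all inputs have modulus at most $(MT)^3$.
As a function of the list, it is $\sA\delta$-accurate on $\calA$, and $\frac74\delta$-accurate if $k=0$.
\end{proposition}

\begin{proof}
We may assume that $2^b\ge T$.
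By Lemma~\ref{lem:polynomial}(b), at the cost of an error $\delta/4$, we may also assume that $Q$ is polynomial, has size $s\sP$ and depth $\sP$, and is $\sP$-bounded on inputs of modulus at most $T$.
The product rule then bounds the derivatives of its nodes of order at most $2k+1$ by $2^{\sP}$ on these inputs.

\emph{Construction.}
Let $x_1,\ldots,x_M$ be the vectors in the slots of a nonempty list.
Complete $e=x_1/|x_1|$ to a positively oriented orthonormal basis $(e,e',e'')$, and set
\[
  \zeta_i=x_i\cdot e,\qquad y_i=x_i\cdot e'+\mathrm i\,x_i\cdot e'',\qquad \rho^2=\sum_i|y_i|^2 .
\]
Along a line, the basis can be chosen with jet at most $\sA$.
The quantities $\zeta_i$ and
\begin{equation}\label{eq:invariants}
  y_i\bar y_l=x_i\cdot x_l-\zeta_i\zeta_l+\mathrm i\,e\cdot(x_l\times x_i)
\end{equation}
are computable from the inner and triple products.
We regard $(\zeta,y)$ as the coordinates of a rotated list.
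For a function $F$ of these coordinates, write
\[
  F^{\mathrm{av}}(\zeta,y)=\frac1{k+1}\sum_{\omega^{k+1}=1}F(\zeta,\omega y).
\]
A monomial $y^\alpha\bar y^{\alpha'}$ of degree at most $k$ survives this average only if $|\alpha|=|\alpha'|$.
It is then a product of the quantities \eqref{eq:invariants}.
In particular, the average of a polynomial of degree at most $k$ in $(y,\bar y)$ is invariant under all phases $y\mapsto\omega y$, $|\omega|=1$.

Let $\Pi(\zeta,y)$ be the Taylor polynomial of $Q^{\mathrm{av}}$ in $(y,\bar y)$ at $y=0$ of degree $k$, and set $\calR=Q^{\mathrm{av}}-\Pi$.
For $0<\rho_0\le r_0$, define
\begin{equation}\label{eq:Qtilde}
  \widetilde Q=\Pi(\zeta,y)+\step\Bigl(\frac{\rho^2}{\rho_0^2}-1\Bigr)\sum_{l=1}^M\pi_l\,\calR(\zeta,\omega_ly),
\end{equation}
where
\[
  \omega_l=\frac{\bar y_l}{|y_l|},\qquad
  \pi_l=\frac{\step(2M|y_l|^2/\rho^2-1)}{\sum_i\step(2M|y_i|^2/\rho^2-1)} .
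\]
The last denominator is at least $1$, and $\sum_l\pi_l=1$.
Term $l$ vanishes near the given list unless $\rho\ge\rho_0$ and $|y_l|^2\ge\rho^2/(2M)$.
Under these two conditions,
\begin{equation}\label{eq:frame-derivatives}
  |\pi_l^{(i)}|+|\omega_l^{(i)}|\le\sA\rho^{-i},\qquad
  |(\zeta,\omega_ly)^{(i)}|\le\sA\rho^{1-i},\qquad 1\le i\le k .
\end{equation}
Here we have used $\rho\le\sqrt M\,T$.

\emph{Nearly collinear lists.}
Suppose that $\rho\le2\rho_0$.
Since $\calA$ is closed under rotations, the chain rule bounds the jet of $Q^{\mathrm{av}}(\zeta,y)-\eps$ by $\sA\delta$.
The difference $\widetilde Q-Q^{\mathrm{av}}(\zeta,y)$ is the second term of \eqref{eq:Qtilde} minus $\calR(\zeta,y)$.
By Taylor's theorem, the derivatives of $\calR$ of order $i\le k$ at the relevant points are at most $2^{\sP}\rho_0^{k+1-i}$.
The $i$th derivative of the step factor is at most $\sA\rho_0^{-i}$.
By \eqref{eq:frame-derivatives}, the jet of the difference is thus at most $2^{\sP}\rho_0$, with an exponent independent of $\rho_0$.
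We choose $\rho_0$ so that this is at most $\delta/4$ and $\log(1/\rho_0)\le\sP$.

\emph{The remaining lists.}
Suppose that $\rho>2\rho_0$, and set $F=Q-\eps$.
Both $\Pi$ and $\eps$ are invariant under phases, so near the given list
\[
  \widetilde Q-\eps=\sum_l\pi_l\,F^{\mathrm{av}}(\zeta,\omega_ly).
\]
The circle $\Gamma=\{(\zeta(0),\omega y(0)):|\omega|=1\}$ has length $2\pi\rho$ and consists of lists of pairs in $\calA$.
On $\Gamma$, the derivatives of $F$ of order at most $k$ in the occupied slots are at most $C\delta$.
Let $F_0$ be the Taylor polynomial of $F$ in these variables at $(\zeta(0),y(0))$ of degree $k-1$, with $F_0=0$ if $k=0$.
Set $F_1=F-F_0$.
Its derivatives of order $k$ are those of $F$, and its lower derivatives vanish at one point of $\Gamma$.
Successive integration along $\Gamma$ bounds its derivatives of order $i$ on $\Gamma$ by $\sA\delta\rho^{k-i}$.
The same bounds hold for $F_1^{\mathrm{av}}$.

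The polynomial $F_0^{\mathrm{av}}$ is invariant under phases, so
\[
  \widetilde Q-\eps=F_0^{\mathrm{av}}(\zeta,y)+\sum_l\pi_l\,F_1^{\mathrm{av}}(\zeta,\omega_ly).
\]
The first term has jet at most $\sA\delta$.
By \eqref{eq:frame-derivatives}, the $i$th derivative of the second is at most $\sA\delta\rho^{k-i}\le\sA\delta$.
If $k=0$, all averages above are convex combinations, and the error in both cases is at most $\frac32\delta$.

\emph{Size.}
The coefficients of $\Pi$ are linear combinations of at most $CM^k$ partial derivatives of $Q$ at $(\zeta,0)$.
The product rule computes each derivative with a constant factor increase in size and depth.
Thus $\Pi$ and all terms $\calR(\zeta,\omega_ly)$ are computable from $\zeta$ and \eqref{eq:invariants}.
We apply $\guard_\alpha$ with $\alpha=\rho_0^2/(4M)$ to $|x_1|^2$, $|y_l|^2$, $\rho^2$, and the denominator of $\pi_l$ before taking negative powers.
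This leaves \eqref{eq:Qtilde} unchanged near every nonempty list and keeps $|\omega_l|\le1$.
For the empty list it returns the value of $Q$.
We obtain a circuit of size $s\sP$ and depth $\sP$ that is $\sP$-bounded on $\calA$.
A second application of Lemma~\ref{lem:polynomial}(b) makes it polynomial and bounded on the stated inputs, with an additional error $\delta/4$.
\end{proof}

\subsection{Permutations}

We sort the atoms along polynomially many directions built from the environment.
Each attempt receives a smooth weight that vanishes before the order or the set of listed atoms can change.

\begin{proposition}
\label{prop:sorting}
There is an indexed circuit of size $s\sP$ and depth $\sP$ that is $\sP$-bounded on $\calA$ and whose output satisfies $\|O-\eps\|_{X,j}\le\sA\delta$ on $\calA$.
If $k=0$, the error is at most $\frac74\delta$.
\end{proposition}

\begin{proof}
We name the five indices $a_1,a_2,a_3,c,c'$.

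\emph{Recovery of the atoms.}
Divide the inputs $u_cx_c$ and $u_ce_{z_c}$ by $\guard_{u_\ast/4}(u_c)$, and call the results $\hat x_c$ and $\hat e_c$.
They are bounded by $T$ and $1$, and they equal $x_c$ and $e_{z_c}$ when $u_c\ge u_\ast/4$.
Split $(R_c^2,(R_c+\tau)^2)$ into $M$ equal open intervals of half-length $h\ge\tau^2/(2M)$.
For a midpoint $\vartheta$ of one of them, set
\begin{gather*}
  g_c=\step(4u_c/u_\ast-2)\,\step(2|\hat x_c|^2/r_0^2),\\
  \mu_c=g_c\step\bigl(4(\vartheta-|\hat x_c|^2)/h\bigr),\qquad
  n_c=g_c\bump\bigl((|\hat x_c|^2-\vartheta)/h\bigr).
\end{gather*}
If $u_c<u_\ast/2$, then $g_c$ vanishes near $X$.
Otherwise $\hat x_c=x_c$ near $X$.
Hence $\mu_c$ and $n_c$ vanish near $X$ unless $c$ is an atom with $0<|x_c|\le R_c+\tau$.
For such an atom, \eqref{eq:ustar} gives $g_c=1$ near $X$.

\emph{Sorting.}
Let $\gamma=r_0^2/(18M^4)$.
For $\lambda\in\{1,\ldots,M^2\}$, define keys, a penalty, and a weight by
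\begin{gather*}
  \kappa_c=\hat x_c\cdot\bigl(\mu_{a_1}\hat x_{a_1}+\lambda\mu_{a_2}\hat x_{a_2}+\lambda^2\mu_{a_3}\hat x_{a_3}\bigr),\\
  \Delta=\sum_cn_c+\sum_{c\ne c'}\mu_c\mu_{c'}\bump\bigl((\kappa_c-\kappa_{c'})/\gamma\bigr),\qquad
  \Omega=\step(1-2\Delta).
\end{gather*}
The sum over $c\ne c'$ is computed as the full double sum minus $\sum_c\mu_c^2$.
For $1\le i\le M$, set
\[
  \mathrm{rk}_c=1+\sum_{c'}\mu_{c'}\step\bigl(4(\kappa_c-\kappa_{c'})/\gamma\bigr),\qquad
  \mathrm{slot}_i=\sum_c\mu_c\bump(\mathrm{rk}_c-i)\,(\hat x_c,\hat e_c).
\]
We call $\xi=(a_1,a_2,a_3,\vartheta,\lambda)$ an attempt, and write $\Omega_\xi$ for its weight and $\widetilde Q_\xi$ for the circuit of Proposition~\ref{prop:rotation} evaluated on its slots.
The output is
\begin{equation}\label{eq:output}
  O=\sum_\xi\Omega_\xi\widetilde Q_\xi\Big/\sum_\xi\Omega_\xi .
\end{equation}

\emph{One attempt has weight $1$.}
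There are at most $M-1$ neighbors, so one of the $M$ intervals contains no value $|x_c|^2$.
For its midpoint, all $n_c$ vanish, and $\mu_c$ is the indicator of the neighbors with $|x_c|^2<\vartheta$.
If there are no such neighbors, then $\Delta=0$.
Otherwise, choose among their displacements a basis of their span with maximal volume.
Call its atoms $a_1,a_2,a_3$, with repetitions if the span has dimension less than three.
By Cramer's rule, each of the displacements has coordinates in $[-1,1]$ in this basis.
For two distinct such neighbors,
\[
  r_0^2\le|x_c-x_{c'}|^2\le6\max_i|(x_c-x_{c'})\cdot x_{a_i}| .
\]
Thus $\kappa_c-\kappa_{c'}$ is a polynomial of degree at most two in $\lambda$ with a coefficient of modulus at least $r_0^2/6$.
If its modulus were less than $\gamma$ at three integers in $[1,M^2]$, Lagrange interpolation would make all its coefficients smaller than $3M^4\gamma=r_0^2/6$.
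Each pair therefore excludes at most two values of $\lambda$, and fewer than $M^2$ values are excluded in total.
For a remaining value, $\Delta=0$.
The denominator in \eqref{eq:output} is consequently at least $1$.

\emph{The error.}
If $\Delta\ge1$ at $X$, then $\Omega_\xi$ vanishes near $X$.
Suppose that $\Delta<1$.
Every nonnegative term of $\Delta$ is then less than $1$.
The first sum shows that every neighbor has $||x_c|^2-\vartheta|>h/2$, so each $\mu_c$ is constant near $X$ and equals $0$ or $1$.
The second shows that distinct atoms with $\mu_c=1$ have keys more than $\gamma/2$ apart.
Their values $\mathrm{rk}_c$ are thus $1,2,\ldots$ in the order of the keys, and are constant near $X$.
The slots form a list of $(X,j)$ with the same atoms in the same order near $X$.
Proposition~\ref{prop:rotation} therefore bounds the jet of $\widetilde Q_\xi-\eps$.

In this case $\Delta$ is given near $X$ by the displayed formulas in the true displacements, with $g_c=1$ and constant $\mu_c$.
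The jet of $\Omega_\xi$ is thus at most $\sA$.
There are $m^3M^3=\poly(M)$ attempts, so the normalized weights also have jets at most $\sA$.
They are nonnegative and sum to $1$.
Subtracting $\eps$ from \eqref{eq:output} gives both error bounds.

The construction uses $M^3$ copies of $\widetilde Q$, one for each $(\vartheta,\lambda)$, and $\poly(M)$ further nodes.
In every attempt the vectors and codes in the slots are bounded by $MT$.
All entries of all nodes are therefore bounded by $2^{\sP}$.
\end{proof}

\subsection{The approximation theorem}

\begin{theorem}[Efficient universality]
\label{thm:main}
Let $\calA$ be an admissible class, let $\eps$ be a target, and let $0<\delta<1/2$.
Suppose that a circuit of size $s$ and depth $D$ is $b$-bounded and $\delta$-accurate on $\calA$.
Then there is a $T$-layer BREMP of size at most
\[
  s\cdot\poly\bigl(T,M,D,b,\log(1/r_0),\log(1/\delta)\bigr)
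\]
and angular degree at most $C\min(M,T/r_0)$ such that
\[
  \sup_{(X,j)\in\calA}\|\eps_\theta-\eps\|_{X,j}\le\poly(TM/r_0)\,\delta .
\]
If $k=0$, the error is at most $2\delta$.
The message-passing layers depend only on $T$, $M$, and $r_0$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:indexed}, with tolerance $\delta/4$, to the indexed circuit of Proposition~\ref{prop:sorting}.
The layers are those of \S\ref{sec:moments}, and Lemma~\ref{lem:gram} bounds the angular degree $10d+1$.
\end{proof}

In particular, suppose that a family of targets has circuits with $s$ and $b$ polynomial in $T$, $M$, and $\log(1/\delta)$.
Then it has BREMPs of size polynomial in the same quantities and in $\log(1/r_0)$, with forces and higher derivatives included.
For a target of which only the smoothness is known, we obtain an algebraic rate.

\begin{corollary}[Rates for smooth targets]
\label{cor:smooth}
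Suppose that the lists of $\calA$ contain at most $n$ atoms.
Let $q>k$ be an integer, and suppose that for each tuple of types the target agrees near these lists with a $C^q$ function on the whole coordinate space.
For all small $\delta$, there is a $T$-layer BREMP with $\sup_{\calA}\|\eps_\theta-\eps\|_{X,j}\le\delta$ and size at most
\[
  C'\,\delta^{-3n/(q-k)}\log^C(1/\delta).
\]
The constant $C'$ and the angular degree are independent of $\delta$.
\end{corollary}

\begin{proof}
Products of the functions $\step(y/h-i+1)-\step(y/h-i)$ form a partition of unity on a grid of mesh $h$.
Use it to combine the Taylor polynomials of degree $q-1$ at the grid points near $[-T,T]^{3n}$.
Taylor's theorem and the product rule give a $C^k$ error $O(h^{q-k})$.
Products of type codes and their complements select the approximant for the given length and types of the list.
The resulting circuit has size $O(h^{-3n})$, with $D$ and $b$ of order $\log(1/h)$.
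Apply Theorem~\ref{thm:main} with $h$ a small multiple of $\delta^{1/(q-k)}$.
\end{proof}

\begin{remark}[ReLU networks]
\label{rem:relu}
For $k=0$, the proof of Lemma~\ref{lem:stability} uses only the Lipschitz constants of the unperturbed gates.
The function $y\step(y/\eta)$ is within $\eta$ of $y_+$.
Theorem~\ref{thm:main} with $k=0$ therefore holds also for circuits with ReLU activations.
\end{remark}

\section{Separation from cluster expansions}
\label{sec:sep}

We now show that cluster expansions can be exponentially larger than BREMPs on the simplest electronic structure model.
There is one atom type, with one orbital per atom.
A \emph{hopping function} is a continuous function $h$ with compact support in $[0,1)$ that does not vanish identically on $(r_0,1)$.
The Hamiltonian and the grand potential at inverse temperature $\beta\ge1$ are
\begin{equation}\label{eq:tb}
  H_{aa}=0,\qquad H_{ac}=h(|\mathbf r_c-\mathbf r_a|),\qquad
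  E(X)=\tr f(H),\qquad f(\lambda)=-\beta^{-1}\log(1+e^{-\beta\lambda}).
\end{equation}
This is the H\"uckel model with distance-dependent hopping and the chemical potential at the on-site energy.

In this section, a model with total energy $\widetilde E$ has \emph{accuracy $\delta$} if $|\widetilde E(X)-E(X)|\le\delta|X|$ for every configuration with interatomic distances at least $r_0$.
No particular division of $E$ into atomic energies is prescribed.
Constants may now depend on $h$ and $r_0$, but not on $\beta$ or $\delta$.
We assume throughout that
\[
  0<\delta\le(2\beta)^{-4},\qquad\text{and we set}\qquad\Lambda=\beta\log(1/\delta).
\]

\subsection{Approximation by message passing}

Powers of $H$ are sums over walks, and convolutions extend walks by one step.
This observation underlies~\cite{grace}.
The trace retains only the closed walks.
We select them by a polynomial in the total displacement.

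\begin{proposition}
\label{prop:tb-upper}
Accuracy $\delta$ is attained by a BREMP with $T\le C\Lambda$ layers, envelope $h$, an affine readout, and size at most $C\Lambda^C$.
The constants depend on $h$ only through a bound on $|h|$.
\end{proposition}

\begin{proof}
The separation of the atoms gives $\|H\|\le C$.
In the strip $|\operatorname{Im}\lambda|\le\pi/(2\beta)$, the function $f$ is analytic and $|f(\lambda)|\le|\lambda|+C$.
Bernstein's theorem~\cite[Theorem~8.2]{trefethen} gives a polynomial $P$ of degree $T$ with $|P-f|\le C\beta e^{-cT/\beta}$ on a fixed interval containing all spectra.
This is at most $\delta/2$ for some $T\le C\Lambda$.

Choose an odd $n$ between $4T/r_0$ and $4T/r_0+2$.
The polynomial \eqref{eq:kernel} then satisfies $|q_n(x)|\le1/2$ for $r_0\le|x|\le T$.
By Lemma~\ref{lem:transport} with $A=H$, for every integer $i\ge1$ the quantity
\[
  \eps_\theta(X,j)=\sum_aP(H)_{ja}\,q_n(x_a)^i
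\]
is an invariant linear function of the final feature of $T$ layers of size $\poly(T,ni)$.
The term $a=j$ is $P(H)_{jj}$.
There are at most $CT^3$ other nonzero terms, each of modulus at most $C2^{-i}$.
Their sum is at most $\delta/2$ for some $i\le C\log(1/\delta)$.
Hence $|\eps_\theta(X,j)-f(H)_{jj}|\le\delta$, and we sum over $j$.
\end{proof}

\subsection{Rings and rank}

A \emph{ring} is a configuration whose nonzero hoppings form one cycle of even length $N\ge4$ and have a common modulus $t>0$.
Its \emph{sign} $\varsigma$ is $(-1)^{N/2}$ times the product of the signs of the hoppings.
The next lemma is a quantitative form of the H\"uckel and M\"obius rules at positive temperature.

\begin{lemma}
\label{lem:ring}
Set $N_\ast=\Lambda/(2+\pi/t)$.
There is a number $e_\infty$, depending only on $t$ and $\beta$, such that every ring with $N\le N_\ast$ satisfies
\[
  \varsigma\,(E-Ne_\infty)>N_\ast\delta .
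\]
\end{lemma}

\begin{proof}
Let $\varsigma_0$ be the product of the signs of the hoppings.
Conjugation by a diagonal sign matrix makes all but at most one of them positive.
The eigenvalues of $H$ are therefore $2t\cos\vartheta$, where $\vartheta$ runs over the $N$ solutions of $e^{\mathrm iN\vartheta}=\varsigma_0$.
Hence $\det(\lambda-H)=2t^N\bigl(T_N(\lambda/2t)-\varsigma_0\bigr)$, with $T_N$ the Chebyshev polynomial.
For $n\ge0$, write $\omega_n=(2n+1)\pi/\beta=2t\sinh\alpha_n$.
Since $T_N(\mathrm i\sinh\alpha)=(-1)^{N/2}\cosh N\alpha$,
\[
  |\det(\mathrm i\omega_n-H)|=t^Ne^{N\alpha_n}\bigl(1-\varsigma e^{-N\alpha_n}\bigr)^2 .
\]
We also have $\tr H=0$ and
\[
  f(\lambda)=\frac\lambda2-\frac1\beta\log\Bigl(2\cosh\frac{\beta\lambda}2\Bigr),\qquad
  \cosh\frac{\beta\lambda}2=\prod_{n\ge0}\Bigl(1+\frac{\lambda^2}{\omega_n^2}\Bigr).
\]
Summing over the eigenvalues gives
\[
  E=Ne_\infty-\frac4\beta\sum_{n\ge0}\log\bigl(1-\varsigma e^{-N\alpha_n}\bigr),\qquad
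  e_\infty=-\frac1\beta\Bigl(\log2+2\sum_{n\ge0}\log\frac{te^{\alpha_n}}{\omega_n}\Bigr).
\]
Every term of $E-Ne_\infty$ has sign $\varsigma$.
Set $y=N_\ast/\beta$.
The term $n=0$ and the bound $\alpha_0\le\pi/(2t\beta)$ give $\varsigma(E-Ne_\infty)\ge2\beta^{-1}e^{-\pi y/(2t)}$.
On the other hand, $\beta^2\delta\le\delta^{1/2}=e^{-y-\pi y/(2t)}$, so
\[
  N_\ast\delta\le\beta^{-1}ye^{-y}e^{-\pi y/(2t)}<\beta^{-1}e^{-\pi y/(2t)} .\qedhere
\]
\end{proof}

We shall let two independent variables control two groups of atoms, and regard the total energy as a matrix in these variables.

\begin{lemma}
\label{lem:rank}
Let $Y_1,Y_2\subset\RR^3$ be disjoint finite sets of sites, and let $X(\sigma,\sigma')=X_1(\sigma)\cup X_2(\sigma')$ with $X_1(\sigma)\subseteq Y_1$ and $X_2(\sigma')\subseteq Y_2$.
For every cluster expansion \eqref{eq:ace}, the matrix with entries $\widetilde E(X(\sigma,\sigma'))$ has rank at most $(|Y_1|+|Y_2|)\,|\calI^\downarrow|$.
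\end{lemma}

\begin{proof}
Fix a site $j$.
Its one-particle sums split as $A_j=A(\sigma)+A'(\sigma')$.
By the binomial theorem, its atomic energy has the form $\sum_{\gamma\in\calI^\downarrow}A(\sigma)^\gamma F_\gamma(\sigma')$, which is a matrix of rank at most $|\calI^\downarrow|$.
The occupancy of $j$ depends on only one of the two variables, so multiplication by it does not increase the rank.
Now sum over the sites.
\end{proof}

The matching lower bound is Forster's theorem~\cite{forster}.
If $S$ is an $n\times n$ matrix with entries $\pm1$, then every real matrix whose entries are nonzero and have the signs of $S$ has rank at least $n/\|S\|$.
For the Hadamard matrix $S=\bigl((-1)^{\sigma\cdot\sigma'}\bigr)_{\sigma,\sigma'\in\{0,1\}^d}$, this bound is $2^{d/2}$.

\subsection{The separation theorem}

\begin{theorem}[Exponential separation]
\label{thm:sep}
For every hopping function, accuracy $\delta$ is attained by a BREMP with at most $C\Lambda$ layers, an affine readout, and size at most $C\Lambda^C$.
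The following lower bounds hold.
\begin{enumerate}
\item For every hopping function and $\Lambda\ge C$, every downward closed cluster expansion of accuracy $\delta$ has at least $2^{c\Lambda}$ terms.
\item For every hopping function and $\Lambda\ge C$, every message-passing network of accuracy $\delta$ with layer cutoff $1$ has at least $c\Lambda$ layers.
\item For every integer $K\ge1$, there is a smooth hopping function with $|h|\le1$ such that, for $\Lambda\ge120$, every cluster expansion of accuracy $\delta$ and degree at most $K\Lambda$ has at least $2^\Lambda$ terms.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:tb-upper}.

\emph{Parts 1 and 2.}
Let $r_h=\sup\{r:h(r)\ne0\}$.
Choose $\ell>\max(r_0,r_h/\sqrt2)$ with $t=|h(\ell)|>0$.
On a planar square lattice of spacing $\ell$, only nearest neighbors interact.
We use integer coordinates on this lattice and set $d=\lfloor N_\ast/18\rfloor$, which is positive for $\Lambda\ge C$.

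Start with the $8d+4$ sites on the boundary of the rectangle $[-1,4d-1]\times[-2,0]$.
Given $\sigma,\sigma'\in\{0,1\}^d$, make the following changes for $i=0,\ldots,d-1$, in coordinates relative to $(4i,0)$.
\begin{itemize}
\item Add $(0,2)$ and $(2,2)$.
If $\sigma_i=0$, join them by adding $(1,2)$.
If $\sigma_i=1$, join them by adding $(0,3)$, $(1,3)$, and $(2,3)$.
\item If $\sigma'_i=1$, remove $(1,0)$ and add $(0,1)$ and $(2,1)$.
\end{itemize}
The first change creates a chain of $3+2\sigma_i$ atoms.
This chain is isolated if $\sigma'_i=0$, and it becomes part of the cycle if $\sigma'_i=1$.
The configuration thus consists of isolated chains and one ring of length
\[
  N=8d+4+\sum_i\sigma'_i(4+2\sigma_i).
\]
All hoppings are equal and $N$ is even, so the sign of the ring is $(-1)^{N/2}=(-1)^{\sigma\cdot\sigma'}$.
There are at most $14d+4\le N_\ast$ atoms.
The family has the form required in Lemma~\ref{lem:rank}, with $16d+4$ sites.

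Let $E_0(\sigma,\sigma')$ be $Ne_\infty$ plus the energies of the isolated chains.
It is affine in $\sigma$ for fixed $\sigma'$, so its rank is at most $d+1$.
If $\widetilde E$ has accuracy $\delta$, then Lemma~\ref{lem:ring} shows that $\widetilde E-E_0$ has the signs $(-1)^{\sigma\cdot\sigma'}$.
Forster's theorem gives
\begin{equation}\label{eq:rank-bound}
  \operatorname{rank}\widetilde E\ge2^{d/2}-d-1 .
\end{equation}
For a downward closed expansion, Lemma~\ref{lem:rank} bounds this rank by $(16d+4)|\calI|$.
Since $d\ge c\Lambda$, part 1 follows.

In a network with $T$ layers, the energy at a site depends only on the atoms within distance $T$.
It therefore involves at most $T/(2\ell)+2$ of the variables $\sigma_i$, and its matrix has at most $2^{T/(2\ell)+2}$ distinct rows.
Thus $\operatorname{rank}\widetilde E\le(16d+4)\,2^{T/(2\ell)+2}$, and \eqref{eq:rank-bound} proves part 2.

\emph{Part 3.}
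Set $n=48(K+2)$ and $q=2^n$, and identify $\{0,\ldots,q-1\}$ with $\{0,1\}^n$ through binary digits.
The $q^2$ lengths
\[
  \ell(\sigma,\sigma')=\tfrac12\sqrt{1+(\sigma+q\sigma')^2/q^4},\qquad 0\le\sigma,\sigma'<q,
\]
are distinct and lie in $[1/2,3/4)$.
Choose a smooth $h$ with $|h|\le1$ that vanishes for $r\ge3/4$ and satisfies $h(\ell(\sigma,\sigma'))=(-1)^{\sigma\cdot\sigma'}$, where the exponent is the inner product of the digit vectors.
Then $t=1$.
Let $N$ be the largest multiple of $4$ not exceeding $N_\ast$, so that $N\ge\Lambda/6-4\ge16$.

Take a horizontal regular $N$-gon of side $1/2$.
Raise vertex $i$ by $\sigma_i/(2q^2)$ if $i$ is odd, and lower it by $\sigma_i/(2q)$ if $i$ is even.
Here $0\le\sigma_i<q$ and $\sigma_1=\sigma_N=0$.
Nonadjacent vertices are at least $\cos(\pi/N)>3/4$ apart.
The configuration is thus a ring whose sign is $-1$ to the power
\[
  \sum_{i=2,4,\ldots,N-2}\sigma_i\cdot(\sigma_{i-1}+\sigma_{i+1}),
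\]
with addition of digit vectors modulo $2$.
The map $(\sigma_3,\ldots,\sigma_{N-1})\mapsto(\sigma_3,\sigma_3+\sigma_5,\ldots,\sigma_{N-3}+\sigma_{N-1})$ is a bijection.
With the odd variables as rows and the even variables as columns, the signs therefore form a Hadamard matrix of order $2^{n(N/2-1)}$.
There are at most $Nq$ sites.
Lemmas~\ref{lem:ring} and~\ref{lem:rank} and Forster's theorem give
\[
  Nq\,2^\nu|\calI|+1\ge2^{n(N-2)/4}.
\]
For $\Lambda\ge120$ we have $(N-6)/4\ge\Lambda/48$ and $2N\le2^\Lambda$.
Hence
\[
  \log_2|\calI|\ge n(N-6)/4-\nu-\log_2(2N)\ge(K+2)\Lambda-K\Lambda-\Lambda=\Lambda .\qedhere
\]
\end{proof}

\begin{remark}[Body order and size]
The approximation $P(H)_{jj}$ in Proposition~\ref{prop:tb-upper} has body order at most $C\Lambda$, as in~\cite{tco}, with $C$ independent of $K$.
For large $K$, part 3 therefore concerns expansions whose body order is more than sufficient.
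It allows an arbitrary sparse choice of terms and a separately optimized one-particle function in every factor.
Part 1 places no restriction on the degree.
It says that a downward closed expansion needs at least $\delta^{-c\beta}$ terms, so its algebraic rate of convergence deteriorates as the temperature decreases.
\end{remark}

\section{Discussion and perspective}
\label{sec:discussion}

Theorem~\ref{thm:main} shows that exact equivariance costs at most a polynomial factor in model size, even when the network is restricted to linear convolutions and Clebsch--Gordan products.
It supplies rates and control of forces for the BREMP, with no restriction on the symmetry of the environments.
One fixed set of layers serves all targets and all accuracies, and only the width and depth of the readout grow.
Theorem~\ref{thm:sep} shows that universality does not entail such efficiency.
Cluster expansions are universal, but on tight-binding energies they are exponentially larger than a message-passing network whose readout is merely affine.

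The results concern representation and say nothing about training.
We have not optimized the polynomials, whose degrees are large because the readout works with five atom indices.
The weights may be exponentially large.
It would be useful to know the smallest possible overhead, and whether nonlinear layers reduce it.

Our layers write each message into separate channels, which is the form simulated by the DPA4 architecture in~\cite[\S6]{mw}.
That simulation neither bounds the size of the radial basis nor controls derivatives.
We therefore do not claim Theorem~\ref{thm:main} for DPA4.

The lower bounds leave two classes open.
The first consists of sparse expansions of unrestricted degree, and the second of nonlinear functions of several cluster expansions.
Lemma~\ref{lem:rank} gives no useful bound for either, and a different argument would be needed.

\appendix
\section{Stability and polynomial circuits}
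\label{app:circuits}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Suppose that the derivatives of orders $1,\ldots,k$ of the arguments of a gate are at most $\kappa\le1$.
By the chain rule, those of its value are at most $C_1L\kappa$, where $C_1\ge2$ depends only on $k$.
After the substitution $t\mapsto(C_1L)^{-D-1}t$, the derivatives of positive order of all unperturbed nodes are therefore at most $1$.

Let $e_i$ bound the change in the rescaled jets of the nodes of depth at most $i$, with $e_0=\eta$.
For a gate $F$ with arguments $y$, write
\[
  \tilde F(\tilde y)-F(y)=(\tilde F-F)(\tilde y)+\bigl(F(\tilde y)-F(y)\bigr).
\]
As long as $e_i\le1/L$, the chain rule and the mean value theorem give $e_{i+1}\le C_2(\eta+Le_i)$.
Hence $e_D\le(2C_2L)^D\eta$, provided that this number is at most $1/L$.
Undoing the substitution multiplies the bound by at most $(C_1L)^{k(D+1)}$.
\end{proof}

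\begin{proof}[Proof of Lemma~\ref{lem:polynomial}]
(a) For $y\in[2^{-n},2^n]$, consider the Newton iteration
\[
  \xi_0=2^{-n},\qquad \xi_{i+1}=\xi_i(3-y\xi_i^2)/2 .
\]
The residuals $e_i=1-y\xi_i^2$ satisfy $e_{i+1}=e_i^2(3+e_i)/4$.
On the complex disc of radius $y/2$ about $y$, we have $|e_0|\le1-2^{-3n-1}$ and hence $|e_i|\le|e_0|^{2^i}$.
Moreover, $\xi_i=y^{-1/2}(1-e_i)^{1/2}$ on this disc, with the principal branches.
Cauchy's estimates give the required $C^k$ accuracy after $Cn$ iterations.
For real $y$, all iterates lie in $(0,y^{-1/2}]$.

We approximate $y_+^p$ by $\frac12y^p\bigl(1+y(y^2+\eta^2)^{-1/2}\bigr)$.
The error is $\eta^pg(y/\eta)$, where
\[
  g(y)=\tfrac12y^p\bigl(y(1+y^2)^{-1/2}-\operatorname{sgn}y\bigr),\qquad
  |g^{(i)}(y)|\le C(1+|y|)^{p-2-i}\quad(i\le k).
\]
Since $p-2\ge k$, the $C^k$ error on $[-2^n,2^n]$ is at most $C\eta^22^{np}$.
We take $\eta=2^{-Cn}$.

For $\tanh$, apply the map $y\mapsto2y/(1+y^2)$ a total of $i$ times, starting from $2^{-i}y$.
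The result is $\tanh\bigl(2^i\operatorname{artanh}(2^{-i}y)\bigr)$.
For $i\ge2n$, it differs from $\tanh y$ by at most $C2^{3n-2i}$ in $C^k$ on $[-2^n,2^n]$.
We take $i=2n+C$.

The last two approximants are $Cn$-bounded circuits of size $Cn$ whose only activation is $y^{-1/2}$.
By Lemma~\ref{lem:stability}, this activation can be replaced by the Newton iteration with $\poly(n)$ in place of $n$.

(b) After every node insert the map $y\mapsto y\bump(2^{-b-2}y)$, which is the identity for $|y|\le2^{b+1}$ and is bounded by $2^{b+2}$.
Before every inverse square root insert $\guard_\alpha$ with $\alpha=4^{-b-1}$.
At a point of $\Omega$, the argument of such a gate is at least $4^{-b}$.
The output is thus unchanged near every point of $\Omega$.
The new circuit has size at most $Cs$ and depth at most $CD$, and it is $Cb$-bounded whenever all inputs have modulus at most $2^b$.
Replace its activations by the polynomial circuits of part (a), with parameter $C(Db+\log(1/\eta))$.
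Lemma~\ref{lem:stability} gives the error bound.
It also shows that the arguments of the replaced activations remain in the intervals of part (a), which proves boundedness.
\end{proof}

\end{document}
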